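# A SHORT PROOF OF THE LIMIT THEOREM FOR SMOOTH BACKFITTING WITH NON-EUCLIDEAN RESPONSES AND PREDICTORS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Jeon, Park and Van Keilegom on the asymptotic distribution of local constant smooth backfitting. The response lies in a separable Hilbert space, and each predictor lies in a finite-dimensional compact convex set or a closed Riemannian manifold. As in that theorem, the data are i.i.d., the design density is positive, the density and the component maps are sufficiently smooth, the bandwidths have the optimal order, and the predictor dimensions satisfy $q_jq_k<16$ for $j\ne k$. The proof rests on an exact formula for the difference between each estimated component and a deterministic smooth of the true one. It needs no boundary expansion, no uniform convergence of kernel estimators and no alternating projections. Several of the original assumptions are removed, and a misprint in the bias formula is corrected.

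**1. Introduction.** Curves, densities, compositions, directions and shapes now appear on both sides of regression equations. When there are several predictors, a natural model for such data is

$$Y=E(Y)+\sum_{j=1}^d f_j(X_j)+\epsilon, \tag{1.1}$$

where $Y$ and $\epsilon$ take values in a Hilbert space and the $X_j$ need not be Euclidean. Smooth backfitting (SBF) was introduced by [9] to fit (1.1) with real variables. It was extended to Hilbertian responses by [5], to Hilbertian and Riemannian predictors by Jeon, Park and Van Keilegom [6], and to imperfectly observed variables by [7]. The theory in [6] culminates in its Theorem 4.4, which gives the joint Gaussian limit of the component estimators and their exact asymptotic biases. We regard this as the main theorem of [6]. We prove all of its conclusions under the weaker Condition (H) of Section 3, without using any result on backfitting.

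One difficulty is the boundary. A local constant smoother with bandwidth $h$ has a bias of order $h$ on a boundary strip whose volume is of order $h$. The backfitting equations integrate over this strip, which produces terms as large as the $h^2$ bias to be identified. The method of [9] splits the marginal smoothers into noise and bias parts and expands these uniformly, boundary terms included. It then carries the expansions through the backfitting iteration by the theory of alternating projections. A splitting of this kind is displayed in Section 5 of [6]; the proofs of [6] are in a supplement that we have not consulted. The earlier simplification closest in purpose to ours is [3]. Its limit theory concerns real variables and the local linear estimator, whose boundary bias is of order $h^2$, so it does not cover the present theorem. For local polynomial fitting with Hilbertian responses, see [4].

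Our approach is to compare the estimator $\hat f_j$ with $\bar f_j$, the population Nadaraya–Watson smooth of $f_j$ alone. This gives an exact formula,

$$\hat f_j(x)=\bar f_j(x)-\bar\xi_j+\frac{R_j(x)}{\hat p_j(x)}-\sum_{k=1}^d\int\hat\psi_k(y)R_k(y)\,dy. \tag{1.2}$$

Here $\bar\xi_j$ and $R_j$ are averages of i.i.d. terms, $\hat p_j$ is a density estimator, and the real weights $\hat\psi_k$ converge in $L_2$. The mean of $R_j$ is built from local covariances of two Lipschitz maps. It is therefore $O(h^2)$ *up to the boundary*, and bounded convergence disposes of the strip. Since the weights converge in $L_2$, a variance bound then handles the last term of (1.2).

Several ingredients are borrowed. Absorbing the constraints into the backfitting kernel goes back to [9], and treating SBF as a perturbed integral equation of the second kind is developed in [10]. Bounding the components by their sum under a positive density is an idea of [12]. Our last step is the usual trace argument for Hilbertian central limit theorems, as in [8]. A smoothed population target also appears in [2], where it solves the whole smoothed backfitting system. What we have not seen elsewhere is the explicit componentwise centering in (1.2) together with the covariance argument.

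Section 2 defines the estimator, Section 3 states the theorem and compares it with the original, and Section 4 discusses its scope. The whole proof is in the Appendix.

**2. General framework.** Let $\mathbb H$ be a separable Hilbert space. We write its operations in the ordinary way and take $\mathbb H$-valued integrals in the Bochner sense. We observe $n$ i.i.d. copies $(Y_i,X_{i1},\dots,X_{id})$ from (1.1), where $d\ge2$, $Ef_j(X_j)=0$ and $E(\epsilon\mid X_1,\dots,X_d)=0$.

2.1. *Predictor spaces and kernel functions.* The predictor $X_j$ takes values in a space $\mathcal X_j$ of dimension $q_j$, with distance $d_j$ and measure $\mu_j$. There are two types.

- *Hilbertian.* $\mathcal X_j$ is a compact set of positive measure in a Hilbert space, which we identify isometrically with $\mathbb R^{q_j}$. The measure is Lebesgue measure, and we put $\mathrm{Exp}_x(t)=x+t$.
- *Riemannian.* $\mathcal X_j$ is a compact connected manifold without boundary, with its volume measure. The map $\mathrm{Exp}_x:\mathbb R^{q_j}\to\mathcal X_j$ is the exponential map in an orthonormal basis. Every point counts as interior.

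We write $dx$ for $d\mu_j(x)$. Derivatives of a map $g$ at $x$ mean those of $g\circ\mathrm{Exp}_x$ at $0$. The predictors have a joint density $p$ with respect to $\mu=\bigotimes_j\mu_j$, with marginals $p_j$ and $p_{jk}$.

Let $K_j:[0,\infty)\to[0,\infty)$ be continuous, vanish on $(1,\infty)$ and satisfy $\int_{\mathbb R^{q_j}}K_j(|t|)\,dt=1$. For bandwidths $h_j$, the kernels for the two types are, respectively,

$$L_j(x,u)=\frac{K_j(d_j(x,u)/h_j)}{\int_{\mathcal X_j}K_j(d_j(v,u)/h_j)\,dv},\qquad L_j(x,u)=\frac{K_j(d_j(x,u)/h_j)}{h_j^{q_j}\,\theta_j(x;u)}. \tag{2.1}$$

Both are zero when $d_j(x,u)>h_j$. The second is due to [11]. In it, $\theta_j(\cdot\,;u)$ is the density of $\mu_j$ in normal coordinates centered at $u$. For pairs closer than the injectivity radius, $\theta_j$ is continuous, positive and symmetric, and $\theta_j(x;x)=1$; see Chapter 6 of [1].

2.2. *Methodology.* Let $\bar Y$ be the sample mean, and put

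$$\hat p_j(x)=\frac1n\sum_iL_j(x,X_{ij}),\qquad \hat p_{jk}(x,y)=\frac1n\sum_iL_j(x,X_{ij})L_k(y,X_{ik}),$$

$$\hat m_j(x)=\frac1{n\hat p_j(x)}\sum_iL_j(x,X_{ij})Y_i.$$

The SBF estimator of [6] is a tuple $(\hat f_1,\dots,\hat f_d)$ with $\int\|\hat f_j\|^2\hat p_j<\infty$ that solves

$$\hat f_j(x)+\sum_{k\ne j}\int\hat f_k(y)\frac{\hat p_{jk}(x,y)}{\hat p_j(x)}\,dy=\hat m_j(x)-\bar Y,\qquad\int\hat f_j\hat p_j=0, \tag{2.2}$$

for all $j$ and $x\in\mathcal X_j$. The regression map $f_+=E(Y)+\sum_jf_j$ is estimated by $\hat f_+=\bar Y+\sum_j\hat f_j$.

**3. Theory for Hilbertian and Riemannian predictors.** Put $q_{\max}=\max_jq_j$ and $a_n=n^{2/(q_{\max}+4)}$.

CONDITION (H). *The following hold for all $j\neq k$.*

(H1) *If $\mathcal X_j$ is Hilbertian, then it is convex and $K_j(0)>0$.*

(H2) *$p$ is positive and Lipschitz, and $p_{jk}$ is continuously differentiable in the interior.*

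(H3) *$f_j$ is Lipschitz, and is twice Fréchet differentiable in the interior.*

(H4) *$E(\|\epsilon\|^\alpha\mid X_j=\cdot)$ is bounded for some $\alpha>2$.*

(H5) *$h_j\asymp n^{-1/(q_j+4)}$, the limit $\alpha_j=\lim_n a_n^{1/2}h_j$ exists, and $nh_j^{q_j}h_k^{q_k}\to\infty$. Given the first requirement, the last says that $q_jq_k<16$.*

The assumptions of Theorem 4.4 in [6] imply (H). In the labels of that paper, (D2)-(i) and (C3)-(ii) give (H1). Conditions (E2)–(E4) make $p$ positive with bounded partial derivatives, $p_{jk}$ continuously differentiable and $f_j$ twice continuously differentiable. This gives (H2) and (H3), since a map with a bounded derivative on a convex set or connected manifold is Lipschitz. Condition (H4) is part of (E1). Finally, (E2) and (C2)-(ii) give (H5), the limits $\alpha_j$ being presupposed in the original statement.

To describe the biases, let $\sigma_j^2=\int t_1^2K_j(|t|)\,dt$ and

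$$c_j(x)=\frac12\int D^2f_j(x)(t,t)K_j(|t|)\,dt,$$

$$\delta_j(x)=\sigma_j^2\,Df_j(x)\big(\nabla\log p_j(x)\big),\qquad\delta_{jk}(x,y)=\sigma_j^2\,Df_j(x)\big(\nabla_x\log p_{jk}(x,y)\big).$$

These agree with the maps in [6], because $\int tt^\top K_j(|t|)\,dt=\sigma_j^2I$. Consider the system, for $1\le j\le d$,

$$\begin{gathered}\Delta_j(x)=\alpha_j^2\delta_j(x)+\sum_{k\ne j}\int\{\alpha_k^2\delta_{kj}(y,x)-\Delta_k(y)\}\frac{p_{jk}(x,y)}{p_j(x)}\,dy,\\ \int(\Delta_j-\alpha_j^2\delta_j)\,p_j=0,\end{gathered} \tag{3.1}$$

where the first equation is imposed at all interior points. Put $\Theta_j=\alpha_j^2c_j+\Delta_j$.

To describe the variances, let $\lambda_j=\lim_n a_n^2/(nh_j^{q_j})$. This equals $\alpha_j^{-q_{\max}}$ if $q_j=q_{\max}$, and zero otherwise. Define

$$C_{j,x}=\frac{\lambda_j\int K_j^2(|t|)\,dt}{p_j(x)}\,E(\epsilon\otimes\epsilon\mid X_j=x),\qquad N_j(x)=\frac1n\sum_iL_j(x,X_{ij})\epsilon_i.$$

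THEOREM 3.1. *Assume the condition* (H).

(i) *The system* (3.1) *has a square integrable solution, unique up to null sets. With probability tending to one, the SBF estimator exists and is unique.*

(ii) *For every $j$ and every interior point $x$ of $\mathcal X_j$,*

$$a_n\{\hat f_j(x)-f_j(x)\}=\Theta_j(x)+a_nN_j(x)/p_j(x)+o_p(1).$$

(iii) *For $\mu$-almost every $\mathbf x=(x_1,\dots,x_d)$,*

$$\big(a_n\{\hat f_j(x_j)-f_j(x_j)\}\big)_{j=1}^d\xrightarrow{d}\big(\Theta_j(x_j)+G_j\big)_{j=1}^d,$$

$$a_n\{\hat f_+(\mathbf x)-f_+(\mathbf x)\}\xrightarrow{d}\sum_{j=1}^d\{\Theta_j(x_j)+G_j\},$$

*where the $G_j$ are independent centered Gaussian elements of $\mathbb H$ with covariance operators $C_{j,x_j}$.*

Parts (i) and (iii) contain Theorem 4.4 of [6]. We do not need the following assumptions made there:

- the Lipschitz conditions on $K_j$ and $1/\theta_j$;
- the third derivatives of $f_j$ and second derivatives of $p_{jk}$ in (E4);
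- the conditions on conditional covariances in (E1);
- the link between moments and bandwidths in (C2)-(ii), which forces $\alpha>(q_{\max}+4)/2$.

REMARK 3.1. Where (3.1) has $\delta_{kj}(y,x)$, the text of [6] has $\delta_{jk}(x,y)$. This is a misprint, since the printed system generally has no solution. Indeed, integrating its $j$th equation against $p_j$ gives $\sum_kE\Delta_k(X_k)=(\sum_k\alpha_k^2)E\delta_j(X_j)$, so $E\delta_j(X_j)$ could not depend on $j$. This fails when $\mathbb H=\mathbb R$, $f_1=0$ and $f_2=p_2-\int p_2^2$, with $p_2$ smooth and nonconstant.

**4. Conclusion and discussion.** We have reduced the limit theorem to the identity (1.2) and to moments of i.i.d. averages. The proof also explains why the boundary does not affect the limit. Equations (A.8) and (A.11) and Lemma A.3 below show that $\hat f_j-\bar f_j=O_p(a_n^{-1})$ in $L_2$ over all of $\mathcal X_j$. Thus the larger boundary error lies in the deterministic term $\bar f_j-f_j$, which we never have to integrate. We have not reproved the rate theorems of [6] for general bandwidths or its results on the backfitting algorithm, and we use none of them.

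## APPENDIX: PROOF OF THEOREM 3.1

Throughout, $n$ is large, and $c,C$ denote positive constants that depend neither on $n$ nor on the points involved. We write $\mathrm{Var}(Z)=E\|Z-EZ\|^2$ and $\omega_j=h_j^{q_j}$. By (H5), $a_n^2\le Cn\omega_j$ and $a_nh_j^2\to\alpha_j^2$. By (H2) and compactness, $c\le p\le C$. Boundaries of convex sets are null, so almost every point is interior.

**A.1. Kernels and density estimators.** A ball in $\mathcal X_j$ of small radius $r$ has measure between $cr^{q_j}$ and $Cr^{q_j}$. On a manifold this follows from the properties of $\theta_j$. For a convex set, the lower bound follows by contracting the set toward the center of the ball. Hence both denominators in (2.1) lie between $c\omega_j$ and $C\omega_j$, and

$$\int L_j(x,u)\,dx=1,\qquad L_j\le C/\omega_j,\qquad\int L_j(x,u)\,du\le C. \tag{A.1}$$

On a manifold, the first identity is seen in normal coordinates at $u$.

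For fixed interior $x$ and all large $n$,

$$\int g(u)L_j(x,u)\,du=\int g(\mathrm{Exp}_x(h_jt))K_j(|t|)\,dt. \tag{A.2}$$

Indeed, the Hilbertian denominator equals $\omega_j$ on the support of $L_j(x,\cdot)$ once $x$ is farther than $2h_j$ from the boundary. In the Riemannian case, $\theta_j(x;u)=\theta_j(u;x)$ cancels the Jacobian. Taking $g=\omega_jL_j(x,\cdot)$ gives

$$\omega_j\int L_j(x,u)^2\,du\to\int K_j^2(|t|)\,dt. \tag{A.3}$$

LEMMA A.1. *The mean squared errors of $\hat p_j(x)$ and $\hat p_{jk}(x,y)$ are uniformly bounded and tend to zero at interior points. Also $\inf_xE\hat p_j(x)\ge c$, and $\inf_x\hat p_j(x)\ge c$ with probability tending to one.*

PROOF. The means are bounded by (A.1), and converge to $p_j$ and $p_{jk}$ at interior points by (A.2). The variances are at most $C/(n\omega_j)$ and $C/(n\omega_j\omega_k)$.

There is $\tau>0$ such that, for each $x$, we have $L_j(x,\cdot)\ge c/\omega_j$ on some ball of radius $2\tau h_j$. If $K_j(0)>0$, center the ball at $x$. Otherwise $\mathcal X_j$ is a manifold, and we center it at distance $r_0h_j$ from $x$, where $K_j(r_0)>0$. This gives $E\hat p_j\ge c$.

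A maximal $\tau h_j$-separated set has at most $C/\omega_j$ points, and each ball of radius $2\tau h_j$ contains the $\tau h_j$-ball around one of them. The number of observations in such a smaller ball is binomial with mean $m\ge cn\omega_j$. By Chernoff's bound, it is below $m/2$ with probability at most $e^{-m/8}$. Since $\omega_j^{-1}e^{-cn\omega_j}\to0$, a union bound finishes the proof. □

From now on we work on the event that $\hat p_j\ge c$ for all $j$, although all expectations remain unconditional. On this event, square integrability with and without the weight $\hat p_j$ are equivalent.

**A.2. Solving the backfitting equations.** Consider tuples $g=(g_1,\dots,g_d)$ of real or $\mathbb H$-valued maps with $\|g\|_2^2=\sum_j\int\|g_j\|^2<\infty$. Products and quotients of tuples are componentwise. Put $\pi=(p_1,\dots,p_d)$, and for real $\psi$ put $[\psi,g]=\sum_k\int\psi_kg_k$. Define

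$$s_{jk}(x,y)=\frac{p_{jk}(x,y)}{p_j(x)p_k(y)}-1\quad(k\ne j),\qquad s_{jj}=0,$$

$$s_{j,x}=(s_{jk}(x,\cdot))_{k=1}^d,\qquad(Tg)_j(x)=[s_{j,x},\pi g].$$

We have $s_{jk}(x,y)=s_{kj}(y,x)$ and $\int s_{jk}(x,y)p_k(y)\,dy=0$. So $T$ annihilates constant tuples, and $\int(Tg)_jp_j=0$. Consequently, when $\int w_jp_j=0$ for all $j$, the constrained system

$$g_j(x)+\sum_{k\ne j}\int g_k(y)\frac{p_{jk}(x,y)}{p_j(x)}\,dy=w_j(x),\qquad\int g_jp_j=0, \tag{A.4}$$

is equivalent to $(I+T)g=w$. An $L_2$ solution has exactly one version that solves this equation pointwise, namely $w-Tg$, and we always use it.

Define $\hat\pi,\hat s,\hat T$ in the same way from $\hat p_j,\hat p_{jk}$. By the first identity in (A.1), the preceding statements also hold with hats. In particular, (2.2) reads $(I+\hat T)\hat f=\hat m-\bar Y$.

LEMMA A.2. *The operator $I+T$ has a bounded inverse. With probability tending to one so does $I+\hat T$, and the inverses converge in operator norm in probability. Fix an interior $x\in\mathcal X_j$, and put $\psi=(I+T)^{-1}s_{j,x}$ and $\hat\psi=(I+\hat T)^{-1}\hat s_{j,x}$. Then $\|\hat\psi-\psi\|_2=o_p(1)$, and*

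$$(I+T)g=w\quad\Longrightarrow\quad g_j(x)=w_j(x)-[\psi,\pi w]. \tag{A.5}$$

*The same implication holds with $\hat T,\hat\psi,\hat\pi$.*

PROOF. Since $\mathrm{Var}(Z)=\min_zE\|Z-z\|^2$ and $p\ge c\prod_kp_k$, a variance under $p$ is at least $c$ times the variance under independence. Therefore

$$\sum_k\int\langle g_k,g_k+(Tg)_k\rangle p_k=\mathrm{Var}\Big(\sum_kg_k(X_k)\Big)+\sum_k\|Eg_k(X_k)\|^2\ge c\sum_k\int\|g_k\|^2p_k.$$

By the Lax–Milgram lemma, $I+T$ has a bounded inverse.

As $\hat p_j,\hat p_k\ge c$, both $|\hat s_{jk}-s_{jk}|$ and $|\hat s_{jk}\hat p_k-s_{jk}p_k|$ are at most

$$C\{|\hat p_{jk}-p_{jk}|(x,y)+|\hat p_j-p_j|(x)+|\hat p_k-p_k|(y)\}.$$

By Lemma A.1 and bounded convergence, this is $o_p(1)$ in $L_2(dx\,dy)$, and also in $L_2(dy)$ for fixed interior $x$. The norm of an integral operator is at most the $L_2$ norm of its kernel. Hence $\hat T\to T$ and $\hat s_{j,x}\to s_{j,x}$ in probability. The convergence claims follow because invertible operators form an open set on which inversion is continuous.

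Finally, the symmetry of $s$ gives

$$(Tg)_j(x)=[(I+T)\psi,\pi g]=[\psi,\pi(I+T)g]=[\psi,\pi w],$$

and likewise with hats. □

This proves the assertion on the estimator in (i).

**A.3. The exact formula.** Define

$$\bar f_j(x)=\frac{E\{L_j(x,X_j)f_j(X_j)\}}{EL_j(x,X_j)},\qquad\rho_j(u)=\int\{f_j(u)-\bar f_j(x)\}L_j(x,u)\,dx.$$

The value $\bar f_j(x)$ is a weighted average of the Lipschitz map $f_j$ over the $h_j$-ball at $x$. So for *every* $x$,

$$\begin{gathered}\int\{f_j(u)-\bar f_j(x)\}L_j(x,u)p_j(u)\,du=0,\\ \|f_j(u)-\bar f_j(x)\|\le Ch_j\quad\text{whenever }L_j(x,u)\ne0.\end{gathered} \tag{A.6}$$

Hence $E\rho_j(X_j)=0$ and $\|\rho_j\|\le Ch_j$.

At an interior $x$, (A.2) and Taylor's formula express $\bar f_j(x)-f_j(x)$ as

$$\frac{\int\{h_jDf_j(x)(t)+\frac12h_j^2D^2f_j(x)(t,t)\}\{p_j(x)+h_j\nabla p_j(x)\cdot t\}K_j(|t|)\,dt+o(h_j^2)}{p_j(x)+o(1)}.$$

Odd terms integrate to zero, so

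$$\bar f_j(x)-f_j(x)=h_j^2\{c_j(x)+\delta_j(x)\}+o(h_j^2). \tag{A.7}$$

Now put

$$\xi_{ij}=f_j(X_{ij})+\epsilon_i+\sum_{k\ne j}\rho_k(X_{ik}),\qquad\bar\xi_j=\frac1n\sum_i\xi_{ij},$$

$$R_j(x)=\frac1n\sum_iL_j(x,X_{ij})\{\xi_{ij}-\bar f_j(x)\}.$$

By (1.1) and the definition of $\rho_k$,

$$\sum_{k\ne j}\int\bar f_k(y)L_k(y,X_{ik})\,dy=Y_i-E(Y)-\xi_{ij}.$$

The off-diagonal kernels of $\hat T$ are $\hat p_{jk}/\hat p_j-\hat p_k$. So $(\hat T\bar f)_j(x)$ is the $L_j(x,X_{ij})$-weighted average of these quantities minus their plain average:

$$(\hat T\bar f)_j(x)=\Big\{\hat m_j(x)-\frac{R_j(x)}{\hat p_j(x)}-\bar f_j(x)\Big\}-(\bar Y-\bar\xi_j).$$

Combining this with $(I+\hat T)\hat f=\hat m-\bar Y$ and $\hat T\bar\xi=0$ gives

$$(I+\hat T)(\hat f-\bar f+\bar\xi)=R/\hat\pi. \tag{A.8}$$

By (A.5) with hats, we obtain (1.2) at every interior $x$:

$$\hat f_j(x)=\bar f_j(x)-\bar\xi_j+R_j(x)/\hat p_j(x)-[\hat\psi,R]. \tag{A.9}$$

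**A.4. The bias.** Define

$$b_j(x)=\sum_{k\ne j}\alpha_k^2\int\{\delta_{kj}(y,x)-\delta_k(y)\}\frac{p_{jk}(x,y)}{p_j(x)}\,dy.$$

LEMMA A.3. *The maps $a_nER_j$ are uniformly bounded on $\mathcal X_j$ and converge to $p_jb_j$ at every interior point.*

PROOF. By (A.6) and $E(\epsilon\mid X_j)=0$,

$$ER_j(x)=\sum_{k\ne j}E\{L_j(x,X_j)\rho_k(X_k)\}.$$

Fix $k$ and let $\phi(u,v)=p_{jk}(u,v)/p_k(v)$. By (H2), $\phi$ is Lipschitz, and is continuously differentiable in the interior. The $k$th term equals $\int J(x,y)\,dy$, where

$$J(x,y)=\iint\{f_k(v)-\bar f_k(y)\}\{\phi(u,v)-\phi(u,y)\}L_j(x,u)L_k(y,v)p_k(v)\,du\,dv.$$

Here the inserted term $\phi(u,y)$ contributes nothing, by (A.6). Each brace is $O(h_k)$ on the support of the integrand, so $\|J\|\le Ch_k^2$ everywhere.

For interior $x$ and $y$, apply (A.2) with $u=\mathrm{Exp}_x(h_jt')$ and $v=\mathrm{Exp}_y(h_kt)$. After division by $h_k$, the first brace tends to $Df_k(y)(t)$ by (A.7), and the second tends to $\nabla_y\phi(x,y)\cdot t$. By bounded convergence,

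$$h_k^{-2}J(x,y)\to\sigma_k^2Df_k(y)\big(\nabla_y\phi(x,y)\big)p_k(y)=\{\delta_{kj}(y,x)-\delta_k(y)\}p_{jk}(x,y).$$

Integrate over $y$, again by bounded convergence, and use $a_nh_k^2\to\alpha_k^2$. □

Since $\int ER_j=\sum_{k\ne j}E\rho_k(X_k)=0$, the lemma gives $\int b_jp_j=0$. The maps $b_j$ and $\delta_j$ are bounded, and (3.1) is exactly (A.4) with $g_j=\Delta_j-\alpha_j^2\delta_j$ and $w=b$. Lemma A.2 now completes the proof of (i) and gives

$$\Delta_j(x)=\alpha_j^2\delta_j(x)+b_j(x)-[\psi,\pi b]. \tag{A.10}$$

**A.5. Proof of (ii).** Whenever $L_j(x,X_{ij})\ne0$, (A.6) gives $\|\xi_{ij}-\bar f_j(x)-\epsilon_i\|\le C\max_kh_k$. By (A.1), (H4) and $a_n^2\le Cn\omega_j$, we have, uniformly in $x$,

$$\mathrm{Var}(a_nR_j(x))\le C,\qquad\mathrm{Var}\big(a_n\{R_j(x)-N_j(x)\}\big)\le C\max_kh_k^2. \tag{A.11}$$

With Lemmas A.1 and A.3, this gives $\|a_nR\|_2=O_p(1)$ and, at an interior $x$,

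$$a_nR_j(x)/\hat p_j(x)=a_nN_j(x)/p_j(x)+b_j(x)+o_p(1).$$

For the last term of (A.9), the Cauchy–Schwarz inequality gives $[\hat\psi-\psi,a_nR]=o_p(1)$. As $\psi$ is deterministic, each $\int\psi_kR_k$ is an i.i.d. average. Jensen's inequality for the probability density $L_k(\cdot,X_{1k})$ yields

$$\mathrm{Var}\Big(\int\psi_kR_k\Big)\le\frac1n\int\psi_k(y)^2E\big\{L_k(y,X_{1k})\|\xi_{1k}-\bar f_k(y)\|^2\big\}\,dy\le\frac{C\|\psi\|_2^2}n.$$

Since $a_n^2/n\to0$, Lemma A.3 gives

$$[\hat\psi,a_nR]=[\psi,a_nER]+o_p(1)=[\psi,\pi b]+o_p(1).$$

Also $a_n\bar\xi_j=o_p(1)$, because the $\xi_{ij}$ are centered with bounded variance. Inserting these facts and (A.7) in (A.9), and using (A.10), proves (ii).

**A.6. Proof of (iii).** Let $(e_l)$ be an orthonormal basis of $\mathbb H$. Consider the countably many bounded functions

$$v_{j,ll'}(u)=E(\langle\epsilon,e_l\rangle\langle\epsilon,e_{l'}\rangle\mid X_j=u),\qquad v_j=\sum_lv_{j,ll}.$$

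By Lebesgue's differentiation theorem, almost every $x_j$ is an interior point and a Lebesgue point of all of them. Fix such $x_1,\dots,x_d$, and put

$$W_n=\big(a_nN_j(x_j)/p_j(x_j)\big)_{j=1}^d,\qquad G=(G_j)_{j=1}^d.$$

Then $W_n$ is a sum of $n$ independent centered elements of $\mathbb H^d$. For each of the functions $v$ above, (A.1) and (A.3) give

$$\frac{a_n^2}{np_j(x_j)^2}\int L_j(x_j,u)^2v(u)p_j(u)\,du\to\frac{\lambda_jv(x_j)}{p_j(x_j)}\int K_j^2(|t|)\,dt.$$

So the covariances of coordinates within the $j$th block converge to those of $G_j$, and $E\|W_n\|^2\to E\|G\|^2$.

Let $B_j$ be the event $\{d_j(x_j,X_j)\le h_j\}$. For $j\ne k$, apply Hölder's inequality to $\|\epsilon\|1_{B_j}$, $\|\epsilon\|1_{B_k}$ and $1_{B_j\cap B_k}$. By (H4),

$$E(\|\epsilon\|^21_{B_j\cap B_k})\le C\omega_j^{1/\alpha}\omega_k^{1/\alpha}(\omega_j\omega_k)^{1-2/\alpha}.$$

Covariances between different blocks are therefore bounded by

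$$Ca_n^2n^{-1}(\omega_j\omega_k)^{-1/\alpha}\le C(\omega_j\omega_k)^{1/2-1/\alpha}\to0.$$

The $\alpha$th absolute moments of the summands in block $j$ add up to at most

$$Ca_n^\alpha(n\omega_j)^{1-\alpha}\le C(n\omega_j)^{1-\alpha/2}\to0.$$

Let $P_m$ project each block onto the span of $\{e_l:l\le m\}$. Lyapunov's theorem now gives $P_mW_n\xrightarrow{d}P_mG$. Moreover,

$$E\|W_n-P_mW_n\|^2=E\|W_n\|^2-E\|P_mW_n\|^2\to E\|G-P_mG\|^2.$$

Thus, for every bounded 1-Lipschitz function $F$ on $\mathbb H^d$,

$$\limsup_n|EF(W_n)-EF(G)|\le2\,(E\|G-P_mG\|^2)^{1/2}.$$

Letting $m\to\infty$ gives $W_n\xrightarrow{d}G$. With (ii), this is the first limit in (iii). The second follows by summing the components, since $a_n\{\bar Y-E(Y)\}=o_p(1)$. □
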